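# Identifying Latent Confounder Networks in Hawkes Processes from Event Totals: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Hawkes processes model streams of events that trigger one another, and often only some streams are recorded. The main theorem of Jin and Huang (2026) states that the causal graph over observed subprocesses and latent confounders is identifiable, given a common decay function, rank faithfulness and a symmetric path condition. We give a short proof that does not need the path condition. The long-run law of the observed event totals yields a linear combination of Laplace transforms, one for each subprocess. Distinct transforms are linearly independent, so the graph follows by comparing coefficients. For almost all edge weights, the same argument recovers the intermediate latent subprocesses and the weights themselves, for arbitrary excitation functions. The proof uses more than second moments, and we show that the theorem's hypotheses make this unavoidable.

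## 1 Introduction

Neural spikes, trades and network alarms are commonly modeled by multivariate Hawkes processes (Hawkes, 1971). The causal graph of such a process records which subprocess excites which. If some subprocesses are latent, a hidden common driver can resemble a direct edge, and it is not clear that the data determine the graph.

Jin and Huang (2026), cited below as JH, address this question when the number of latent subprocesses is unknown. Their Theorem 5.1 has three hypotheses: a common decay function, rank faithfulness, and acyclic paths of equal length from each latent confounder to its two or more observed surrogates. It concludes that the graph over observed subprocesses and latent confounders is identifiable. It adds that Phase I of their algorithm suffices when nothing is latent. Their argument, the only one we know, combines a discrete-time limit theorem, trek separation, four rank criteria and an induction along a two-phase algorithm.

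We discard the event times and keep only the totals. Each subprocess is then described by one Laplace transform, and the problem becomes one of linear independence. Our contributions are:

- We prove both assertions of JH's theorem without the path condition (Theorem 5.1). Beyond textbook facts, the proof imports only the cluster construction of Hawkes processes.
- We show that event totals determine the background rates and integrated excitations, up to merging latent subprocesses with identical effects (Theorem 4.4). This step needs none of the three hypotheses.
- We show that second moments do not determine the graph under JH's hypotheses (Proposition 5.2).

Throughout, *identifiable* means determined by the law of the observed subprocesses. JH's proof argues further that their covariance-based algorithm finds the graph when latent subprocesses are present. We do not prove that further claim, and Proposition 5.2 shows that it requires additional hypotheses.

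## 2 Related Work

**Hawkes Processes.** The cluster construction is due to Hawkes and Oakes (1974). Formulas like those of Lemma 4.1 are standard in work on large deviations (Bordenave and Torrisi, 2007) and cumulants (Jovanović et al., 2015). The idea of learning the graph from long-run totals, ignoring kernel shapes, comes from Achab et al. (2018), who treat full observation. Jung and Lee (2026) consider a latent exogenous signal. They exhibit second-order non-identifiability and obtain generic local identification from third cumulants in dimensions two and three. Our result is global and allows any number of latent subprocesses, with feedback.

**Causal Discovery.** JH is the closest work. It builds on rank constraints for linear models (Sullivant et al., 2010; Huang et al., 2022) and on the autoregressive approximation of Kirchner (2016). Xiang et al. (2024) use generating functions to orient edges in static Poisson branching models.

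**Linear Independence.** Reducing identifiability to linear independence is classical for mixtures (Yakowitz and Spragins, 1968). It also appears for neural networks, where cloned nodes play the role of our twins (Vlačić and Bölcskei, 2019). Lemma 4.2 is a consequence of the Ax–Schanuel theorem (Ax, 1971). We prove the case we need in full, but the method is Ax's (see also Rosenlicht, 1976), combined with the norm argument from Liouville's theory of integration (Rosenlicht, 1972). Our contribution is its application to Hawkes processes.

## 3 The Partially Observed Hawkes Model

### 3.1 Hawkes Processes and Their Clusters

Let $V$ be a finite set. The subprocess $N_i$, $i\in V$, has intensity

$$\lambda_i(t)=\mu_i+\sum_{j\in V}\int_{s<t}\phi_{ij}(t-s)\,dN_j(s),\tag{1}$$

with $\mu_i\ge0$ and $\phi_{ij}\ge0$. Put $a_{ij}=\int_0^\infty\phi_{ij}$. The matrix $A=(a_{ij})$ has spectral radius less than one. The process may be stationary or start from an empty history at time $0$.

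We use the following construction of this process (Hawkes and Oakes, 1974; for several types see Jovanović et al., 2015). Immigrants of type $j$ arrive as independent Poisson processes of rate $\mu_j$. Each event of type $j$ at time $s$ independently produces children of each type $i$, as a Poisson process of intensity $\phi_{ij}(\cdot-s)$. The process consists of all these events. An event together with its descendants is a *cluster*, and clusters have finite mean size.

### 3.2 Graph and Assumptions

The causal graph $\mathcal G$ has an edge $j\to i$ when $a_{ij}>0$. Cycles and self-loops are allowed, and all paths and walks are directed. A set $\mathcal O\subseteq V$ is observed and the other nodes are latent. Following JH, we call this a partially observed multivariate Hawkes process (PO-MHP).

We discard nodes that play no role. Every node is taken to be reachable from a node with $\mu_j>0$, since otherwise it has no events. Every latent node is taken to have a path to $\mathcal O$, since the others affect neither the observed law nor the graph defined next.

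JH describe confounders in words and by examples. We use the usual graphical definition and, as they do, omit intermediate latent nodes from the target graph.

**Definition 3.1 (Confounder Graph).** A latent node $h$ is a *confounder* if there are two paths from $h$ to $\mathcal O$ that share only $h$. Observed nodes and confounders are *principal*. The graph $\mathcal G^*$ on the principal nodes has an edge $j\to i$, possibly with $i=j$, when $\mathcal G$ has a walk of positive length from $j$ to $i$ with no principal interior node.

**Assumption 1 (Common Decay).** $\phi_{ij}(s)=a_{ij}w(s)$ for one function $w$, normalized so that $\int w=1$. The function $w$ need not be known.

JH formulate rank faithfulness and Phase I in the linear model

$$X^{(n)}=\Delta\mu+\sum_{k=1}^m w_kA\,X^{(n-k)}+\varepsilon^{(n)},\qquad w_k=\int_{(k-1)\Delta}^{k\Delta}w.\tag{2}$$

Here $\Delta$ is a bin width and $w_1,\dots,w_m$ are not all zero. The noise $\varepsilon_i^{(n)}$ has variance $\sigma_i^2>0$, and is uncorrelated with all other noises and all earlier variables. The model may be stationary or start from zero, and we take $n>m$.

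Write $\Sigma_{\mathbf U,\mathbf W}$ for the cross-covariance matrix of two sets of variables. Each variable carries its own noise, so every $\Sigma_{\mathbf U,\mathbf U}$ is invertible. We use (2) only to define JH's two notions, and need no theorem relating it to (1).

**Assumption 2 (Rank Faithfulness).** If $\operatorname{rank}\Sigma_{\mathbf U,\mathbf W}\le r$ in (2), then this bound holds in every model (2) with the same graph and decay function.

As in JH's wording, the assumption covers every cross-covariance submatrix, so $\mathbf U$ and $\mathbf W$ may contain latent variables.

## 4 Structure Identification from Event Totals

### 4.1 From Event Times to Event Totals

Let $Z_j\in\mathbb N^{\mathcal O}$ count the events of each observed type in a cluster whose root has type $j$. The root is counted if it is observed. The *transform* of $j$ is

$$g_j(\theta)=\mathbb E\,e^{-\theta\cdot Z_j},\qquad\theta\in(0,\infty)^{\mathcal O}.$$

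It is real-analytic, and $0<g_j<1$ because $j$ has a path to $\mathcal O$. Set $\theta_j=0$ for latent $j$.

**Lemma 4.1 (Cluster Equations).** *In every PO-MHP,*

$$\log g_j=-\theta_j+\sum_i a_{ij}(g_i-1),\tag{3}$$

$$\Psi(\theta):=\lim_{T\to\infty}\frac1T\log\mathbb E\,e^{-\theta\cdot N_{\mathcal O}(0,T]}=\sum_j\mu_j(g_j-1).\tag{4}$$

The observed law determines $\Psi$. For example, take $O_1\leftarrow L\to O_2$ with weights $a_1,a_2$, and put $y_i=e^{-\theta_i}$. Then

$$\Psi=\mu_1(y_1-1)+\mu_2(y_2-1)+\mu_L\big(e^{a_1(y_1-1)+a_2(y_2-1)}-1\big).$$

The latent node appears as a separate term, and the logarithm of its transform lists its children.

### 4.2 Structure Discovery Through Linear Independence

To read every model in this way, we need the expansions (3) and (4) to be unique. The reason they are is that (3) expresses the logarithm of each transform through the transforms themselves.

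**Lemma 4.2 (Linear Independence).** *Let $u_1,\dots,u_l$ be positive real-analytic functions of $t\in(0,\infty)$, no two proportional. Suppose the field $K=\mathbb R(t,u_1,\dots,u_l)$ contains every $\log u_j$ and every derivative $u_j'$. Then $u_1,\dots,u_l$ are linearly independent over $\mathbb R$.*

The only remaining ambiguity is that two nodes may have the same transform.

**Definition 4.3 (Twins and the Reduced Model).** Distinct nodes with equal transforms are *twins*. Let $[j]$ be the class consisting of $j$ and its twins. The *reduced model* has these classes as nodes, with parameters

$$\bar\mu_{[j]}=\sum_{k\in[j]}\mu_k,\qquad\bar a_{[i][j]}=\sum_{k\in[i]}a_{kj}.$$

**Theorem 4.4 (Identifying the Reduced Model).** *In every PO-MHP, observed nodes have no twins and the reduced model is well defined. Two PO-MHPs with the same observed nodes and the same $\Psi$ have the same reduced model, up to the names of latent nodes.*

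Twins have equal column sums in $A$. For a fixed graph this is a nontrivial linear condition on the edge weights. So almost all weights give no twins, and the reduced model is then $(\mathcal G,A,\mu)$ itself.

Under Assumption 1, merging twins preserves the observed law: an event in class $[j]$ has children in class $[i]$ at intensity $\bar a_{[i][j]}w$, whichever member of $[j]$ it belongs to. Thus, whichever latent nodes one chooses to call confounders, the theorem recovers them up to a merging that no method can detect.

### 4.3 The Role of Rank Faithfulness

Assumptions 1 and 2 enter the identifiability argument once, to restrict where twins can occur.

**Lemma 4.5 (Twins under Rank Faithfulness).** *Under Assumptions 1 and 2, if $h$ and $h'$ are twins, then every path from $h$ to $\mathcal O$ shares a node with every path from $h'$ to $\mathcal O$.*

## 5 Identifiability of the Causal Graph

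We first recall Phase I of JH for a fully observed system. Fix $i\in\mathcal O$. Let $\mathbf Y$ consist of all variables of (2) at times $n-m,\dots,n$ other than $X_i^{(n)}$. For $P\subseteq\mathcal O$, let $\mathbf P=\{X_j^{(n-k)}:j\in P,\ 1\le k\le m\}$. Phase I assigns to $i$ the smallest parent set $P$, possibly empty, for which

$$\operatorname{rank}\Sigma_{\{X_i^{(n)}\}\cup\mathbf P,\ \mathbf Y}=|\mathbf P|.\tag{5}$$

**Theorem 5.1 (Identifiability).** *Among PO-MHPs satisfying Assumptions 1 and 2, with any number of latent nodes, the law of the observed subprocesses determines $\mathcal G^*$ up to the names of the confounders. If there are no latent nodes, Phase I returns $\mathcal G$.*

This is JH's Theorem 5.1 with the path condition removed. The proof shows, using Lemma 4.5, that merging twins does not change $\mathcal G^*$.

The next result is not used in that proof. It explains why we go beyond covariances, and why Assumption 2 must cover latent variables. Let $\mathcal G_q$ have observed nodes $O_1,O_2$, latent nodes $L_1,\dots,L_q$, and exactly the $2q$ edges $L_h\to O_i$. Each $L_h$ reaches its two surrogates by single edges, so JH's path condition holds.

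**Proposition 5.2 (Limits of Rank Constraints).** *Fix $w$.*

*(a) There are rank-faithful models on $\mathcal G_2$ and $\mathcal G_3$ whose observed subprocesses have the same means and covariances at all lags, both in (1) and in (2).*

*(b) There are models on $\mathcal G_2$ and $\mathcal G_3$ that have the same observed law and satisfy Assumption 2 for all sets of observed variables.*

## 6 Conclusion and Future Work

Identifiability of a partially observed Hawkes process follows from two cluster equations and one independence lemma. Rank faithfulness is needed only to prevent twins from altering the confounder graph, and symmetric paths are not needed at all. The result concerns population laws and supplies no estimator. It would be useful to bound the order of the cumulants needed for a given number of latent nodes, and to characterize the graphs for which covariances suffice.

# Appendix

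## A Proof of Lemma 4.1

A root of type $j$ contributes the factor $e^{-\theta_j}$. It has independent Poisson$(a_{ij})$ numbers of children of each type $i$, and each child starts an independent cluster. This gives (3).

Let $Z_j(I)$ count the observed events during $I$ of a cluster rooted at time $0$. The exponential formula for Poisson processes gives

$$-\log\mathbb E\,e^{-\theta\cdot N_{\mathcal O}(0,T]}=\sum_j\mu_j\int\Big(1-\mathbb E\,e^{-\theta\cdot Z_j((-s,\,T-s])}\Big)\,ds,$$

where $s\le T$ is the arrival time of an immigrant. For $s>0$, the integrand depends only on $T-s$ and tends to $1-g_j$ as $T-s\to\infty$. This range contributes $T(1-g_j)+o(T)$ to the integral.

The range $s\le0$ occurs only in the stationary case. Since $1-e^{-x}\le x$, it contributes at most $\|\theta\|_\infty\,\mathbb E\sum_\tau\min(\tau,T)$, where $\tau$ runs over the event times of the cluster. This is $o(T)$ by dominated convergence, as the cluster has finite mean size. ∎

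## B Proof of Lemma 4.2

Let $\mathcal D$ be the set of $\mathbb R$-linear derivations $K\to K$. It contains $\partial=d/dt$ and is closed under the commutator $[\partial,D]=\partial D-D\partial$. We work in the $K$-vector space of maps $\mathcal D\to K$. For $y\in K$, let $dy$ be the map $D\mapsto Dy$. Put

$$x_j=\log u_j,\qquad\eta_j=\frac{du_j}{u_j},\qquad\omega_j=\eta_j-dx_j.$$

An abstract derivation need not satisfy $Dx_j=Du_j/u_j$. However, $\partial$ does, so $\omega_j(\partial)=0$. Renumber so that $\eta_1,\dots,\eta_r$ is a basis of the real span of all the $\eta_j$.

**Step 1: $\omega_1,\dots,\omega_r$ are independent over $\mathbb R$.** Suppose $\sum_{j\le r}c_j\omega_j=0$ with real $c_j$ not all zero, and put $x=\sum c_jx_j$. Then $dx=\sum c_j\eta_j\ne0$. So $x$ is a nonconstant function, and hence transcendental over $\mathbb R$.

Extend $x$ to a transcendence basis of $K$, and let $F$ be the field generated over $\mathbb R$ by the other basis elements. Then $K/F(x)$ has finite degree $\nu$. The derivation $d/dx$ of $F(x)$ extends uniquely to every algebraic extension. Call the extension $D$. By uniqueness, it commutes with the $\nu$ embeddings of $K$ over $F(x)$ into an algebraic closure.

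Evaluating $dx=\sum c_j\eta_j$ at $D$ gives $1=\sum c_j\,Du_j/u_j$. Summing over the embeddings gives

$$\nu=\sum_jc_j\,\frac{D\rho_j}{\rho_j},$$

where $\rho_j\in F(x)\setminus\{0\}$ is the norm of $u_j$. The logarithmic derivative of a rational function vanishes at $x=\infty$, so this is impossible.

**Step 2: they are independent over $K$.** For $D\in\mathcal D$, the quotient rule gives $\partial(Du_j/u_j)-D(\partial u_j/u_j)=[\partial,D]u_j/u_j$. Since $\partial u_j/u_j=\partial x_j$, it follows that

$$\partial\big(\omega_j(D)\big)=\omega_j([\partial,D]).$$

Suppose $\sum_{j\le r}f_j\omega_j=0$ is a nontrivial relation over $K$ with the fewest terms, scaled so that some $f_j=1$. Apply $\partial$ to $\sum f_j\omega_j(D)=0$ and subtract $\sum f_j\omega_j([\partial,D])=0$. This yields $\sum(\partial f_j)\omega_j=0$, which has fewer terms. Hence every $\partial f_j$ is zero and every $f_j$ is real, contrary to Step 1.

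**Step 3: $\eta_1,\dots,\eta_r$ are independent over $K$.** The $r+1$ maps $\omega_1,\dots,\omega_r,dt$ are independent over $K$, by Step 2 and because only $dt$ is nonzero at $\partial$. Each $x_j$ is a rational expression in $t,u_1,\dots,u_l$, so all these maps lie in the $K$-span of $\eta_1,\dots,\eta_r,dt$. These $r+1$ spanning maps must therefore be independent too.

**Step 4: conclusion.** Suppose $\sum_{j\in S}c_ju_j=0$ is a nontrivial real relation with the fewest terms. Then $|S|\ge2$, and every real relation supported in $S$ is a multiple of this one. Write $\eta_j=\sum_{k\le r}b_{jk}\eta_k$ with real $b_{jk}$. Applying $d$ to the relation gives $\sum_{j\in S}c_ju_j\eta_j=0$. By Step 3,

$$\sum_{j\in S}b_{jk}c_ju_j=0\qquad\text{for every }k\le r.$$

So $b_{jk}$, and with it $\eta_j$, is the same for all $j\in S$. Evaluating at $\partial$ shows that these $u_j$ have the same logarithmic derivative. They are therefore proportional, a contradiction. ∎

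## C Proof of Theorem 4.4

Take two models with the same $\mathcal O$ and the same $\Psi$, and mark the second by tildes. They may coincide. Let $\mathcal T$ be the set of functions that occur as a transform in either model.

**Step 1: the functions $v-1$, $v\in\mathcal T$, are linearly independent.** By analyticity, there is a point $\gamma\in(0,\infty)^{\mathcal O}$ at which the members of $\mathcal T$ take distinct values. Consider the constant $1$ and the functions $t\mapsto v(t\gamma)$. They are distinct and tend to $1$ as $t\to0$, so no two are proportional. Let $K$ be the field they generate over $\mathbb R(t)$.

In the first model, put $u_j(t)=g_j(t\gamma)$ and $x_j=\log u_j$. Equation (3) shows that $x_j\in K$. Differentiating it gives

$$\big(I-A^{\top}\operatorname{diag}(u)\big)\,x'=-\gamma,$$

with $\gamma_j=0$ for latent $j$. The matrix is invertible because $0\le A^\top\operatorname{diag}(u)\le A^\top$ entrywise and $A$ has spectral radius less than one. Hence $u_j'=u_jx_j'\in K$. The same holds in the second model, so Lemma 4.2 applies.

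**Step 2: comparing coefficients.** By (3), $\log g_j+\theta_j$ is a bounded function of $\theta$. So $g_j=\tilde g_k$ forces $\theta_j-\theta_k$ to be bounded. This means that $j$ and $k$ are the same observed node or are both latent.

For $v\in\mathcal T$, put $\mu(v)=\sum_{i:g_i=v}\mu_i$ and $a(v,j)=\sum_{i:g_i=v}a_{ij}$. Equations (4) and (3) become

$$\Psi=\sum_{v}\mu(v)(v-1),\qquad\log g_j+\theta_j=\sum_va(v,j)(v-1).$$

By Step 1, for every $v\in\mathcal T$,

$$\mu(v)=\tilde\mu(v),\qquad\text{and}\qquad a(v,j)=\tilde a(v,k)\ \text{ whenever }g_j=\tilde g_k.\tag{6}$$

Taking the two models equal shows that observed nodes have no twins and that $\bar a$ is well defined.

In general, the first identity in (6) shows that $g_j$ occurs in the second model whenever $\mu_j>0$. The second shows that if $g_j$ occurs there, so does the transform of each child of $j$. Every node is reachable from one with positive background rate, so every $g_j$ occurs in the second model. By symmetry, the models have the same transforms. By (6), they have the same reduced parameters. ∎

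## D Proof of Lemma 4.5

Let $\Pi$ be the $0/1$ matrix whose column $j$ indicates the class $[j]$. Definition 4.3 says that $\Pi A=\bar A\Pi$, so $\Pi A^k=\bar A^k\Pi$. Observed classes are singletons, so twins $h,h'$ satisfy

$$(A^k)_{oh}=(A^k)_{oh'}\qquad(o\in\mathcal O,\ k\ge0).\tag{7}$$

Iterating (2) gives $\operatorname{Cov}(X_i^{(n+s)},\varepsilon_j^{(n)})=\sigma_j^2(R_s)_{ij}$, where

$$R_s=\sum_{k=0}^s(w^{*k})_s\,A^k$$

and $w^{*k}$ is the $k$-fold convolution of the sequence $(w_1,\dots,w_m)$.

Suppose there are disjoint paths from $h$ to $o\in\mathcal O$ and from $h'$ to $o'\in\mathcal O$, of lengths $\ell$ and $\ell'$. Choose $s,s'$ with $(w^{*\ell})_s>0$ and $(w^{*\ell'})_{s'}>0$. Consider the following polynomial in the edge weights:

$$Q=(R_s)_{oh}(R_{s'})_{o'h'}-(R_s)_{oh'}(R_{s'})_{o'h}.$$

By (7), it vanishes at the true weights. With weight $1$ on the two paths and $0$ elsewhere, it equals $(w^{*\ell})_s(w^{*\ell'})_{s'}>0$. So $Q$ is not the zero polynomial, and it is nonzero for some small positive weights on the edges of $\mathcal G$.

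Let $\mathbf C$ consist of all variables at times $n-m,\dots,n-1$. Put

$$\mathbf U=\{X_o^{(n+s)},X_{o'}^{(n+s')}\}\cup\mathbf C,\qquad\mathbf W=\{X_h^{(n)},X_{h'}^{(n)}\}\cup\mathbf C.$$

By (2), column operations on $\Sigma_{\mathbf U,\mathbf W}$ replace $X_h^{(n)},X_{h'}^{(n)}$ by their noises, which are uncorrelated with $\mathbf C$. The resulting matrix is block triangular, so

$$\det\Sigma_{\mathbf U,\mathbf W}=\sigma_h^2\sigma_{h'}^2\,Q\,\det\Sigma_{\mathbf C,\mathbf C}.$$

Thus $\Sigma_{\mathbf U,\mathbf W}$ is singular in the true model and nonsingular in another model on $\mathcal G$. This contradicts Assumption 2. ∎

## E Proof of Theorem 5.1

**The general case.** By Lemma 4.1 and Theorem 4.4, the observed law determines the graph $\bar{\mathcal G}$ of the reduced model. It suffices to show that $j\mapsto[j]$ identifies $\mathcal G^*$ with $\bar{\mathcal G}^*$. By the definition of $\bar a$, walks in $\mathcal G$ project to walks in $\bar{\mathcal G}$. Conversely, a walk in $\bar{\mathcal G}$ lifts to a walk in $\mathcal G$ from any member of its first class.

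Let $h$ be a confounder, with paths $\pi_1,\pi_2$ as in Definition 3.1. We claim that $h$ has no twin $h'$. By (7), twins are at the same distance from $\mathcal O$, so a shortest path from $h'$ to $\mathcal O$ would avoid $h$. Follow that path, and if it meets $\pi_1$ or $\pi_2$, continue along the first one it meets. The result is disjoint from at least one of $\pi_1,\pi_2$, contrary to Lemma 4.5.

Moreover, no node of $\pi_1\setminus\{h\}$ is a twin of a node of $\pi_2\setminus\{h\}$, since the remaining parts of the two paths would contradict Lemma 4.5. The projections of $\pi_1$ and $\pi_2$ therefore share only $[h]$, so $[h]$ is a confounder of $\bar{\mathcal G}$. Conversely, if a class $[j]$ is a confounder of $\bar{\mathcal G}$, lifting its two paths shows that $j$ is a confounder of $\mathcal G$.

Hence a node is principal exactly when its class is, and principal classes are singletons. Walks between principal nodes with no principal interior node project and lift to walks of the same kind. So $\mathcal G^*$ and $\bar{\mathcal G}^*$ have the same edges.

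**Phase I without latent nodes.** By (2), $X_i^{(n)}=\Delta\mu_i+\beta^\top\mathbf Y+\varepsilon_i^{(n)}$. Here $\beta$ has entry $w_ka_{ij}$ at $X_j^{(n-k)}$ for $1\le k\le m$, and is zero elsewhere. The noise is uncorrelated with $\mathbf Y$. So the matrix in (5) equals

$$\begin{pmatrix}\beta^\top\\E\end{pmatrix}\Sigma_{\mathbf Y,\mathbf Y},$$

where $E$ selects the coordinates in $\mathbf P$. As $\Sigma_{\mathbf Y,\mathbf Y}$ is invertible, the rank is $|\mathbf P|$ exactly when $\beta$ is supported on $\mathbf P$. This holds exactly when $P$ contains every parent of $i$. The smallest such $P$ is the parent set. ∎

## F Proof of Proposition 5.2

Take stationary models with all $\mu_j>0$. Let $\Lambda=(I-A)^{-1}\mu$ be the vector of mean rates, and give (2) the Poisson noise variances $\sigma_j^2=\Delta\Lambda_j$. Let $B$ be the $2\times q$ matrix with entries $a_{O_iL_h}\sqrt{\mu_{L_h}}$, and put $M=BB^\top$.

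The latent subprocesses are independent Poisson processes. So the observed covariance measure in (1) and the observed covariance at lag $k\ge0$ in (2) are, respectively,

$$\operatorname{diag}(\Lambda_{\mathcal O})\,\delta_0+M\Big(\int w(s)w(s+|\tau|)\,ds\Big)d\tau,\qquad\Delta\operatorname{diag}(\Lambda_{\mathcal O})\mathbf 1_{k=0}+\Delta M\sum_{r=1}^{m-k}w_rw_{r+k}.$$

These, and the observed means, depend on the model only through $\xi=(\Lambda_{\mathcal O},M)\in\mathbb R^5$. (In (2) we use JH's convention that the $m$ lags cover the support of $w$. Without it, the statement about covariances is unchanged.)

Almost every $(A,\mu)$ on $\mathcal G_q$ is rank faithful. Indeed, there are countably many minors of cross-covariance matrices, each is a polynomial in $(A,\sigma^2)$, and $(A,\mu)\mapsto(A,\sigma^2)$ is a diffeomorphism onto an open set. Outside a null set, only the identically zero minors vanish.

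Choose a faithful model on $\mathcal G_2$ with $\operatorname{rank}B=2$. Split $L_2$ into two nodes, each with the same outgoing weights and half the rate. This gives a model on $\mathcal G_3$ with the same observed law and the same value $\xi_0$ of $\xi$.

At both parameter points the map to $\xi$ is a submersion. The derivative $H\mapsto HB^\top+BH^\top$ is onto the symmetric matrices because $B$ has rank two, and the observed background rates move $\Lambda_{\mathcal O}$ freely.

**(a)** A submersion is a projection in local coordinates. By Fubini's theorem, almost every $\xi$ near $\xi_0$ therefore has a faithful preimage on $\mathcal G_2$ and a faithful preimage on $\mathcal G_3$.

**(b)** Take the chosen model and its split version. A minor of observed covariances is a polynomial in $\xi$. If it vanishes at $\xi_0$, faithfulness on $\mathcal G_2$ makes it vanish on an open set of values of $\xi$, and hence identically. It then vanishes for every model (2) on $\mathcal G_3$, whose observed covariances have the same form. So the split model satisfies Assumption 2 for observed variables. ∎
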